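# Private Fair Learning at the Optimal Rate from a Non-Private Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagielski et al. (2019) introduced fair learning with differential privacy for the sensitive attribute. Their algorithm for a general hypothesis class needs a private learner as a subroutine. Without test-time access to the attribute, its bounds on excess error and unfairness balance at order $(\varepsilon n)^{-1/4}$. We give an $(\varepsilon,\delta)$-private algorithm that calls only an ordinary cost-sensitive classification oracle and needs no test-time access. For VC dimension $d$ and a fixed number of groups with comparable label counts, its excess error and unfairness are both $\tilde O(d/(\varepsilon n))$. We prove that this is optimal up to logarithmic factors, even with test-time access. The main step is a general selection algorithm: on any subset of the hypercube, polynomially many linearly perturbed optimisations match the error bound of the exponential mechanism up to logarithmic factors.

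## 1. Introduction and Related Work

A learner is oracle-efficient if it runs in polynomial time given a routine for weighted empirical risk minimisation. Agarwal et al. (2018) showed that fair classification has such a learner. Differential privacy (Dwork et al., 2006) is harder to obtain in this way. Its general-purpose tool, the exponential mechanism (McSherry and Talwar, 2007), samples from a distribution on as many as $n^d$ labellings, and an optimisation oracle offers no evident way to do that.

Jagielski et al. (2019) asked for a learner that is private in the sensitive attribute and competes with the best classifier satisfying equalized odds (Hardt et al., 2016). Their work leaves two questions.

- Their reduction calls the exponential mechanism, or another private learner, in every round. What can be achieved with a non-private oracle?
- Their bounds trade error against unfairness unless the classifier may read the attribute at test time, and they give evidence that this access is necessary. Is it?

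Randomised response (Mozannar et al., 2020) avoids the private oracle, but its privacy cost decays only as $1/(\varepsilon\sqrt n)$. Private post-processing and plug-in rules (Ghoukasian and Asoodeh, 2024; Xue and Yu, 2026) do not address competition with an arbitrary class.

We answer both questions by ***giving an oracle-efficient learner that attains the optimal rate, up to logarithmic factors, without test-time access***. It rests on ***a private selection algorithm that nearly matches the exponential mechanism using optimisation alone***. This algorithm also improves general oracle-efficient private learning. The error bound of Neel et al. (2019) grows polynomially with the size of a separator set, and ours grows polylogarithmically. With public unlabelled data, Block et al. (2024) obtain oracle efficiency at a polynomial cost in sample size. We match the inefficient learner of Alon et al. (2019) up to logarithmic factors, under approximate rather than pure privacy.

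Several ingredients are borrowed. Gaussian smoothing of a maximum is standard in online learning (Abernethy et al., 2014). Our inner update resembles stochastic localisation (Eldan, 2013), and our growing penalties follow the iterative localisation of Feldman et al. (2020). Khurana et al. (2021) obtain a private fair classifier by perturbing a real-valued estimate and plugging it into a decision rule. Each of our epochs has that form, with a decoding step like the projection of Nikolov et al. (2013). Narasimhan et al. (2022) combine cutting planes with a cost-sensitive oracle. The new step is a doubling schedule for the smoothing, together with a variance recursion which shows that polylogarithmically many noisy releases suffice.

## 2. Background and Notation

The sample is $S=\{(x_i,a_i,y_i)\}_{i=1}^n$, with features $x_i\in\mathcal X$, attributes $a_i\in\mathcal A=\{0,\dots,k-1\}$, $k\ge2$, and labels $y_i\in\{-1,1\}$. Let $n_{ay}$ count the records with attribute $a$ and label $y$, and fix a public $q\in(0,1]$.

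The class $\mathcal H$ consists of maps $\mathcal X\times\mathcal A\to\{-1,1\}$, contains the constants, and has VC dimension at most $d$. It is *blind* if its members ignore the attribute. A randomised classifier is a distribution $Q$ on $\mathcal H$.

**Definition 2.1** *The error and the group rates of $h$ are*

$$\operatorname{err}(h)=\frac{\#\{i:h(x_i,a_i)\ne y_i\}}{n},\qquad r_{ay}(h)=\frac{\#\{i:a_i=a,\ y_i=y,\ h(x_i,a_i)=1\}}{\max\{n_{ay},qn\}}.$$

*They extend linearly to $Q$. The violation of equalized odds is $\operatorname{viol}(Q)=\max_{a\neq0,\,y}|r_{ay}(Q)-r_{0y}(Q)|$.*

When every $n_{ay}\ge qn$, the $r_{ay}$ are the usual false and true positive rates. As in Jagielski et al. (2019), these quantities are measured on the sample.

**Definition 2.2** *An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\mathbb P(\mathcal M(S)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in O)+\delta$ for all events $O$ and all neighbours $S,S'$. It is DP in the attribute if neighbours are the samples that differ only in one $a_i$.*

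**Definition 2.3** *An oracle for $\mathcal H$ takes points $z_1,\dots,z_N$ and real weights $w_1,\dots,w_N$, and returns some $h\in\mathcal H$ maximising $\sum_iw_ih(z_i)$. Its answer depends only on the query.*

**Problem 2.4 (Private fair learning)** *Given $\nu\in[0,1]$, let $\mathrm{OPT}=\min\{\operatorname{err}(Q):\operatorname{viol}(Q)\le\nu\}$. With DP in the attribute, find $Q$ such that $\operatorname{err}(Q)\le \mathrm{OPT}+\alpha$ and $\operatorname{viol}(Q)\le\nu+\alpha$, for $\alpha$ as small as possible.*

We allow real arithmetic and Gaussian sampling. The notation $\tilde O$ hides powers of logarithms of the size parameters and of the inverse failure probabilities, including $1/\delta$. The following result is our point of comparison.

**Theorem 2.5 (Jagielski et al., 2019)** *Let $\mathcal H$ be blind, let every $n_{ay}\ge qn$, and put $\alpha_0=q^{-1}\sqrt{kd/(\varepsilon n)}$. For a trade-off parameter $B$, an algorithm based on the exponential mechanism is $(\varepsilon,\delta)$-DP in the attribute and has, with high probability, excess error $\tilde O(B\alpha_0)$ and excess violation $1/B+\tilde O(\alpha_0)$.*

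## 3. Theory

This section treats private selection, for an arbitrary neighbour relation. The task is to find $v$ in a set $V$ whose score $f(v)=f_S(v)$ is nearly maximal. We make three assumptions.

**Assumption 1** *The nonempty set $V\subseteq\{-1,1\}^m$ does not depend on the private data, and a number $D\ge\max\{1,\ln|V|\}$ is known.*

**Assumption 2** *For all neighbours $S,S'$ and all $v\in V$, $|f_S(v)-f_{S'}(v)|\le1$.*

**Assumption 3** *For any $\theta\in\mathbb R^m$, one oracle call maximises $f(v)+\langle\theta,v\rangle$ over $V$. One call without access to the data maximises $\langle\theta,v\rangle$ over $V$. One call evaluates $f$ at a given $v$.*

*Remark: In our applications $V$ is the set of labellings of $m$ public points, so $D$ is about $d\ln m$. The exponential mechanism has error $O(D/\varepsilon)$. The goal is to reach this bound without any polynomial loss in $m$.*

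For $u,v\in[-1,1]^m$ put $\Delta(u,v)=m-\langle u,v\rangle\ge0$. On $V$ this equals $\|u-v\|^2/2$, which is twice the Hamming distance. Since $\Delta(\cdot,c)$ is affine, the oracle can absorb penalties of this form.

---

**Algorithm 1** Private selection by optimisation

**Input:** Oracle access to $f$ and $V$; the bound $D$; parameters $\gamma\in(0,1]$ and $\xi\in(0,1)$.

**Set:** $J$ is the least positive integer with $2^{J-6}>8800JDm$, and

$$K=J-6,\qquad M=\lceil 2^J\gamma^{-2}\ln(2mJ^2/\xi)\rceil,\qquad \lambda_e=2^e/(\gamma m).$$

Obtain any $c_0\in V$ by a data-free call.

**For** epochs $e=0,\dots,K-1$:

1. Put $F_e=f-\sum_{i\le e}\lambda_i\Delta(\cdot,c_i)$, $\ \sigma^2=80J\lambda_e/\gamma$ and $T=8\lambda_e/\gamma$.
2. Put $t_1=2^{1-J}T$, and $t_j=2^{j-1-J}T$ for $2\le j\le J$. Draw $\theta_0\sim N(0,\sigma^2I)$.
3. For $j=1,\dots,J$:
   - **Estimate:** $\hat\mu_j$ is the average of $\arg\max_{v\in V}\{F_e(v)+\langle\theta_{j-1}+\sqrt{t_j}Z,v\rangle\}$ over $M$ fresh draws $Z\sim N(0,I)$.
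   - **Privatise:** $\theta_j=\theta_{j-1}+\gamma t_j\hat\mu_j+\sqrt{t_j}Z_j$, with a fresh $Z_j\sim N(0,I)$.
4. **Compute:** $c_{e+1}=\arg\max_{v\in V}\langle\theta_J-\theta_0,v\rangle$, by a data-free call.

**Return:** $c_K$.

---

The maximisers in steps 3 and 4 are almost surely unique. Note that $J=O(\log(2mD))$ and $2^J=O(JDm)$.

### 3.1 Privacy Analysis

We use zero-concentrated differential privacy (zCDP), recalled in section A of the supplement. Call an algorithm *$(\rho,\xi)$-private* if there is a $\rho$-zCDP algorithm whose output is within total variation distance $\xi$ of its output on every input.

**Lemma 3.1** *Under Assumptions 1–3, Algorithm 1 is $(2\gamma^2J^2,\xi)$-private.*

*Proof sketch:* The mean of $\hat\mu_j$ is the gradient of a Gaussian smoothing of the optimal value. The optimal value has sensitivity 1, so this gradient has Euclidean sensitivity at most $1/\sqrt{t_j}$, whatever the dimension. Each update is therefore essentially a Gaussian mechanism. The full proof is in section B.

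### 3.2 Accuracy Analysis

Put $F_{-1}=f$, define $F_K$ by the formula in step 1, and let

$$L_e=\max_V F_{e-1}-\max_V F_e\ \ge0.$$

This is the score lost by committing to the centre $c_e$ with strength $\lambda_e$. Our key lemma says that the loss stays bounded while the strength doubles.

**Lemma 3.2** *Under Assumptions 1 and 3, conditionally on the history before epoch $e$,*

$$\mathbb E\,L_{e+1}\le \tfrac12L_e+2200\,JD/\gamma .$$

*Proof sketch:* The danger is that smoothing makes $\hat\mu_j$ an average of many distant candidates, which points to none of them. The initial noise $\theta_0$ breaks such ties, so the perturbed maximiser has small variance under the very light first smoothing. Each update then reinforces the current leader enough to withstand a doubling of the smoothing. We show that the variance grows only additively with each doubling. After $J$ steps, the sum of the updates identifies a centre close to a good candidate.

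**Theorem 3.3** *Let Assumptions 1–3 hold, let $\rho\in(0,1]$, and let $\beta,\xi\in(0,\frac12)$. There is a $(\rho,\xi)$-private algorithm that makes $\tilde O(mD/\rho)$ oracle calls, runs in polynomial time otherwise, and returns $\hat v\in V$ such that, with probability at least $1-\beta$,*

$$f(\hat v)\ \ge\ \max_Vf-\frac{C\,D\log^3(2mD)\log(1/\beta)}{\sqrt\rho}.$$

*Here $C$ is an absolute constant. In particular, for $\varepsilon\le1$, error $\tilde O(D/\varepsilon)$ is attainable under $(\varepsilon,\delta)$-DP.*

*Proof sketch:* The total loss over all epochs is $O(J^2D/\gamma)$. The last penalty is so strong that the last centre must itself maximise $F_K$. Section C contains complete proofs of the lemma and the theorem.

## 4. Fair Learning under Differential Privacy

Let $p=4k-3$. Define $u(h)\in\mathbb R^p$ with $u_0(h)=\operatorname{err}(h)$ and remaining coordinates $\pm(r_{ay}(h)-r_{0y}(h))-\nu$, for $a\ne0$ and $y=\pm1$. Write $e_0$ for the unit vector of the error coordinate. We apply Theorem 3.3 to

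$$V=\{(h(x_i,a))_{i\le n,\,a\in\mathcal A}:h\in\mathcal H\},\qquad m=kn,\qquad D=d\ln(m+1).$$

The number of rounds $R$, the tolerance $\eta$ and the noise levels in Algorithm 2 are specified in section D.1.

---

**Algorithm 2** Oracle-efficient private fair learning

**Input:** Sample $S$; an oracle for $\mathcal H$; parameters $\nu,q,\varepsilon,\delta,\beta$.

**Set:** $\ell=0$ and $\zeta=1/(18pn)$.

**For** each of at most $R$ queries $\omega\in\mathbb R^p$ of Vaidya's cutting-plane method:

1. If $\omega\notin[\zeta,2]^p$, answer with a violated constraint of this box and go to the next query. Otherwise put $\bar\omega=\omega/\|\omega\|_1$.
2. **Select:** $h_t$ by Theorem 3.3, with score $-\frac{qn}{2}\langle\bar\omega,u(h)\rangle$.
3. **Privatise:** add Gaussian noise to $\operatorname{err}(h_t)$ and to each $r_{ay}(h_t)$. Form $\tilde u_t$ from the noisy values.
4. **Update:** $\ell\leftarrow\max\{\ell,(\langle\bar\omega,\tilde u_t\rangle-\eta)/\bar\omega_0\}$, and put $z_t=\tilde u_t-\ell e_0-2\eta\mathbf 1$.
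5. Answer with the halfspace $\{\omega':\langle\omega',z_t\rangle\ge0\}$.

**Return:** the mixture $Q$ of the $h_t$ whose weights $\pi$ minimise $\max_j\left(\sum_t\pi_tz_t\right)_j$.

---

**Theorem 4.1** *Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,\frac12)$. Algorithm 2 is $(\varepsilon,\delta)$-DP in the attribute. It makes $\tilde O(k^3nd/\varepsilon^2)$ oracle calls and runs in polynomial time otherwise. If every $n_{ay}\ge qn$, then with probability at least $1-\beta$ it solves Problem 2.4 with*

$$\alpha=\tilde O\!\left(\frac{\sqrt k\,d}{q\,\varepsilon n}\right).$$

*If $\mathcal H$ is blind, so is the output.*

*Remark: The evidence of Jagielski et al. (2019) for the necessity of test-time access is that $\mathrm{OPT}$ can be very sensitive for blind classes. Algorithm 2 never needs an accurate estimate of $\mathrm{OPT}$. It only maintains a lower bound $\ell$.*

The next result shows that neither unlimited computation nor test-time access improves the worst-case rate in $d$, $\varepsilon$ and $n$. The two extra classifiers in it are the "maximally discriminatory" ones that Jagielski et al. use for their improved bound.

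**Theorem 4.2** *Let $k=2$, $\nu=0$, $0<\varepsilon\le\frac1{24}$ and $\delta\le\varepsilon$. Let $n\ge2d/\varepsilon$ be a multiple of 4, and let $|\mathcal X|=2d+2$. Let $\mathcal H$ consist of all blind classifiers, with or without the two classifiers that predict $1$ on exactly one group. In both cases its VC dimension is $2d+2$. For every algorithm that is $(\varepsilon,\delta)$-DP in the attribute, there is a sample with all $n_{ay}=n/4$ on which*

$$\mathbb E\max\{\operatorname{err}(Q)-\mathrm{OPT},\ \operatorname{viol}(Q)\}\ \ge\ \frac{d}{60\,\varepsilon n}.$$

Theorem 3.3 also applies without fairness constraints.

**Corollary 4.3** *Let $\varepsilon\le1$. A class of VC dimension $d$ has a proper, oracle-efficient, $(\varepsilon,\delta)$-DP learner in each of the following settings. The guarantees hold with probability $1-\beta$.*

1. *Only the labels are private. The excess empirical error is $\tilde O(d/(\varepsilon n))$.*
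2. *Whole examples are private, and we are given a separator set, that is, $m$ points on which no two hypotheses agree everywhere. The excess empirical error is $\tilde O(d/(\varepsilon n))$, with polylogarithmic dependence on $m$.*
3. *Whole examples are private and i.i.d., and $\tilde O(d/\alpha)$ independent unlabelled examples from the same marginal are public. Then $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ private examples give excess population error $\alpha$.*

Section D proves these three results.

## 5. Conclusion and Future Work

We have (1) reduced private selection on the hypercube to optimisation, at a polylogarithmic cost in accuracy, (2) derived an oracle-efficient private fair learner, and (3) shown that its rate in $d$, $\varepsilon$ and $n$ is optimal up to logarithmic factors, with or without test-time access to the attribute. Our privacy proof requires an exact oracle and $\delta>0$. It would be useful to remove either requirement. We have also not determined the optimal dependence on $k$ and $q$, nor tried to optimise the constants.

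# Supplement

## A. Background

An algorithm is $\rho$-zCDP if, on any two neighbours, the Rényi divergence of order $s$ between its output laws is at most $\rho s$ for every $s>1$.

**Fact A.1 (Bun and Steinke, 2016)** *Adding $N(0,tI)$ to a statistic of Euclidean sensitivity $b$ is $b^2/(2t)$-zCDP. The parameter adds under adaptive composition and is preserved by post-processing. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta_0)},\delta_0)$-DP for every $\delta_0\in(0,1)$.*

**Lemma A.2** *Let $\varepsilon\le1$, $\delta\le\frac12$, $\rho=\varepsilon^2/(9\ln(2/\delta))$ and $\xi=\delta/8$. Then a $(\rho,\xi)$-private algorithm is $(\varepsilon,\delta)$-DP.*

*Proof.* By Fact A.1, the nearby zCDP algorithm is $(\varepsilon,\delta/2)$-DP. Passing to the actual algorithm adds at most $(1+e^\varepsilon)\xi\le\delta/2$ to the second parameter. ∎

Under adaptive composition the parameters $\xi$ also add, by coupling the steps one at a time.

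**Fact A.3 (Vaidya, 1996)** *Let $\zeta\in(0,\frac12)$. There is a deterministic method that, given a separation oracle for a convex set $\mathcal K\subseteq[0,2]^p$, makes $O(p\log(p/\zeta))$ queries and performs $\operatorname{poly}(p,\log(1/\zeta))$ arithmetic operations. If $\mathcal K$ contains a ball of radius $\zeta$, one of the queries lies in $\mathcal K$.*

**Fact A.4 (VC theory; see Shalev-Shwartz and Ben-David, 2014)** *A class of VC dimension $d$ has at most $(m+1)^d$ labellings of $m$ points. Each of the following holds with probability $1-\beta$. On $O((d+\log(1/\beta))/\alpha^2)$ i.i.d. examples, all empirical errors are within $\alpha$ of the population errors. On $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ i.i.d. points, any two hypotheses with the same labelling disagree with probability at most $\alpha$.*

The last statement is the net theorem for the class of disagreement sets, whose VC dimension is $O(d)$.

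## B. Privacy Analysis for the Selection Algorithm

Within a fixed epoch, write $F=F_e$ and

$$\Phi(\theta)=\max_{v\in V}\{F(v)+\langle\theta,v\rangle\}.$$

Let $v(\theta)$ be a maximiser. The function $\Phi$ is convex and Lipschitz, and $\nabla\Phi(\theta)=v(\theta)$ almost everywhere. Given the past, the mean of $\hat\mu_j$ is

$$\mu_j=\mathbb E_Z\,v(\theta_{j-1}+\sqrt{t_j}Z)=t_j^{-1/2}\,\mathbb E_Z\big[Z\,\Phi(\theta_{j-1}+\sqrt{t_j}Z)\big],\tag{1}$$

by Gaussian integration by parts.

*Proof of Lemma 3.1.* Regard all the vectors $\theta_j$, from all epochs, as released. The centres are data-free functions of these vectors, and each $\theta_0$ is independent of the data.

Fix the releases before a given step, and fix neighbours $S,S'$. The penalties are then the same for both, so $|\Phi_S-\Phi_{S'}|\le1$ everywhere. For a unit vector $u$, equation (1) gives

$$|\langle u,\mu_j(S)-\mu_j(S')\rangle|\le t_j^{-1/2}\,\mathbb E|\langle u,Z\rangle|\le t_j^{-1/2}.$$

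Consider an ideal algorithm that projects $\hat\mu_j$ onto the ball of radius $\frac12t_j^{-1/2}$ around $\mu_j$ before using it. Fix the $M$ draws used in the estimate, which are independent of the data. The projected estimates on $S$ and $S'$ differ by at most $2t_j^{-1/2}$. The update is thus a Gaussian mechanism with sensitivity $2\gamma\sqrt{t_j}$ and variance $t_j$, so it is $2\gamma^2$-zCDP. There are $KJ\le J^2$ updates. Hence the ideal algorithm is $2\gamma^2J^2$-zCDP.

Run both algorithms with the same randomness. They agree until a projection changes some $\hat\mu_j$. Since $e\le J-7$, we have $mt_j\le mT\le2^{J-4}/\gamma^2$. Hoeffding's inequality in each coordinate gives

$$\mathbb P\big(\|\hat\mu_j-\mu_j\|>\tfrac12t_j^{-1/2}\big)\le2m\exp\!\left(-\frac{M}{8mt_j}\right)\le\frac{\xi}{J^2}.$$

A union bound over the updates completes the proof. ∎

## C. Accuracy Analysis for the Selection Algorithm

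### C.1 Two Inequalities

**Lemma C.1** *Let $W\sim N(0,\tau I)$, and let $v,w$ be random elements of $V$ that may depend on $W$. For every $b>0$,*

$$\mathbb E\langle W,v-w\rangle\le b\,\mathbb E\Delta(v,w)+2\tau D/b.$$

*Proof.* For fixed $v,w$, put $X_{vw}=\langle W,v-w\rangle-b\Delta(v,w)$. The inner product has variance $2\tau\Delta(v,w)$, so $\mathbb E\exp(bX_{vw}/\tau)=1$. Jensen's inequality gives $\mathbb E\max_{v,w}X_{vw}\le(\tau/b)\ln|V|^2$. ∎

**Lemma C.2** *If $v,w\in V$ and $u\in[-1,1]^m$, then $\Delta(v,w)\le\Delta(u,v)+\Delta(u,w)$.*

*Proof.* A coordinate with $v_i=w_i$ contributes $0$ to the left and a nonnegative amount to the right. Any other coordinate contributes $2$ to both sides. ∎

### C.2 One Epoch

*Proof of Lemma 3.2.* Condition on the history before epoch $e$. Write $F,\lambda,c,L$ for $F_e,\lambda_e,c_e,L_e$, and put $\operatorname{gap}(v)=\max F-F(v)$.

Since $F(v)\le\max F_{e-1}-\lambda\Delta(v,c)$, we have $\lambda\Delta(v,c)\le\operatorname{gap}(v)+L$. Apply Lemma C.1 with $w=c$ and $b=\lambda/5$. For $W\sim N(0,\tau I)$ and any random $v\in V$, this gives

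$$\mathbb E\langle W,v\rangle\le\frac{\mathbb E\operatorname{gap}(v)+L}{5}+\frac{10\tau D}{\lambda}.\tag{2}$$

**Step 1: after the initial noise, further noise adds little to the maximum.** Define

$$\Psi(\tau)=\mathbb E\,\Phi(\sqrt\tau Z),\qquad A(\tau)=\mathbb E\langle\sqrt\tau Z,v(\sqrt\tau Z)\rangle .$$

Comparing $v(\sqrt\tau Z)$ with a fixed maximiser of $F$ shows that $0\le\mathbb E\operatorname{gap}(v(\sqrt\tau Z))\le A(\tau)$. Then (2) yields

$$A(\tau)\le L/4+12.5\,\tau D/\lambda .$$

Let $\tau=\sigma^2+s$ with $s\ge0$. Using $v(\sqrt\tau Z)$ as a candidate in $\Phi(\sigma Z)$ gives

$$\Psi(\tau)-\Psi(\sigma^2)\le\Big(1-\frac{\sigma}{\sqrt\tau}\Big)A(\tau)\le\frac s\tau A(\tau).$$

Therefore

$$\Psi(\sigma^2+s)-\Psi(\sigma^2)\le\kappa s,\qquad\text{where }\ \kappa=\frac{L}{4\sigma^2}+\frac{13D}{\lambda}.\tag{3}$$

**Step 2: the first variance is small.** For the analysis only, define

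$$\theta_j^-=\theta_{j-1}+\sqrt{t_j}Z_j,\qquad w_j=v(\theta_j^-),\qquad s_j=\mathbb E\|w_j-\mu_j\|^2=m-\mathbb E\|\mu_j\|^2 .$$

Given everything before step $j$, the vectors $w_j$ and $\hat\mu_j$ are independent and both have mean $\mu_j$. Moreover $\hat\mu_j$ is an average of $M$ independent copies of $w_j$. Hence

$$\mathbb E\langle\hat\mu_j,w_j\rangle=m-s_j,\qquad\mathbb E\|\hat\mu_j\|^2=m-s_j+s_j/M.\tag{4}$$

Let $v_0=v(\theta_0)$ and $g(z)=\Phi(\theta_0+z)-\Phi(\theta_0)-\langle v_0,z\rangle$. The function $g$ is convex and nonnegative, and $w_1-v_0$ is a subgradient at $\sqrt{t_1}Z_1$. For an independent $Z'\sim N(0,I)$, it follows that

$$g\big(\sqrt{t_1}(Z_1+Z')\big)\ge\sqrt{t_1}\,\max\{0,\langle w_1-v_0,Z'\rangle\}.$$

The left side has mean $\Psi(\sigma^2+2t_1)-\Psi(\sigma^2)\le2\kappa t_1$. The right side has mean $\sqrt{t_1/(2\pi)}\;\mathbb E\|w_1-v_0\|$.

Now $\|w_1-v_0\|\le2\sqrt m$. Also $t_1\le1/(8\gamma^2m)$, because $e\le J-7$. Since $v_0$ is determined before step 1,

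$$s_1\le\mathbb E\|w_1-v_0\|^2\le4\kappa\sqrt{2\pi mt_1}\le4\kappa/\gamma.\tag{5}$$

**Step 3: the variance grows additively.** Using $w_j$ as a candidate at $\theta_j$ gives

$$\Phi(\theta_j)\ge\Phi(\theta_j^-)+\gamma t_j\langle\hat\mu_j,w_j\rangle .$$

By Jensen's inequality, $\mathbb E\Phi(\theta_j^-)\ge\mathbb E\Phi(\theta_{j-1})$. With (4), induction yields

$$\mathbb E\Phi(\theta_j)\ge\Psi(\sigma^2)+\gamma\sum_{i\le j}t_i(m-s_i).\tag{6}$$

For an upper bound, let $T_j=\sum_{i\le j}t_i=2^{j-J}T$ and

$$N_j=\theta_0+\sum_{i\le j}\sqrt{t_i}Z_i\ \sim\ N\big(0,(\sigma^2+T_j)I\big).$$

Since $\theta_j^-=N_j+\gamma\sum_{i<j}t_i\hat\mu_i$,

$$\Phi(\theta_j^-)\le\Phi(N_j)+\gamma\sum_{i<j}t_i\langle\hat\mu_i,w_j\rangle.\tag{7}$$

For $i<j$, the vector $\hat\mu_i$ is determined before step $j$. By (4),

$$\mathbb E\langle\hat\mu_i,w_j\rangle=\mathbb E\langle\hat\mu_i,\mu_j\rangle\le\frac{\mathbb E\|\hat\mu_i\|^2+\mathbb E\|\mu_j\|^2}{2}=m-\frac{s_i+s_j}{2}+\frac{s_i}{2M}.$$

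Take expectations in (7). Bound the left side below by Jensen's inequality and (6) at index $j-1$, and bound $\mathbb E\Phi(N_j)$ above by (3). The terms $\Psi(\sigma^2)$ and $m$ cancel, leaving

$$\frac\gamma2\sum_{i<j}t_i\Big(s_j-\big(1+\tfrac1M\big)s_i\Big)\le\kappa T_j .$$

For $j\ge2$ we have $T_j=2T_{j-1}$, so

$$s_j\le\big(1+\tfrac1M\big)\max_{i<j}s_i+\frac{4\kappa}{\gamma}.$$

Together with (5) and $M\ge2J$, this proves

$$s_*:=\max_{j\le J}s_j\le4J\big(1+\tfrac1M\big)^J\frac\kappa\gamma\le\frac{8J\kappa}{\gamma}.\tag{8}$$

**Step 4: the average estimate is near a good candidate.** Put $\bar\mu=T^{-1}\sum_jt_j\hat\mu_j\in[-1,1]^m$ and $w=v(\theta_J)$. Since $\gamma T=8\lambda$, we have $\theta_J=N_J+8\lambda\bar\mu$. Thus

$$\Phi(\theta_J)=\max F-\operatorname{gap}(w)+\langle N_J,w\rangle+8\lambda\big(m-\Delta(\bar\mu,w)\big).$$

Define $\Gamma=\mathbb E[\operatorname{gap}(w)+8\lambda\Delta(\bar\mu,w)]$. Use (6) and $\Psi(\sigma^2)\ge\max F$, and then (2):

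$$\Gamma\le\mathbb E\langle N_J,w\rangle+8\lambda s_*\le\frac{\Gamma+L}{5}+\frac{10(\sigma^2+T)D}{\lambda}+8\lambda s_* .$$

We have $\sigma^2+T\le88J\lambda/\gamma$. By (8), $10\lambda s_*\le\sigma^2\kappa=L/4+1040JD/\gamma$. Solving for $\Gamma$,

$$\Gamma\le\frac L4+\frac{1100JD}{\gamma}+10\lambda s_*\le\frac L2+\frac{2140JD}{\gamma}.\tag{9}$$

**Step 5: decoding.** Write $c'=c_{e+1}$ and $\theta_J-\theta_0=8\lambda\bar\mu+N'$, where $N'=N_J-\theta_0\sim N(0,TI)$. The optimality of $c'$ gives

$$8\lambda\Delta(\bar\mu,c')\le8\lambda\Delta(\bar\mu,w)+\langle N',c'-w\rangle .$$

By Lemma C.2,

$$8\lambda\Delta(w,c')\le16\lambda\Delta(\bar\mu,w)+\langle N',c'-w\rangle .$$

Lemma C.1 with $b=4\lambda$ bounds the mean of the last term by $4\lambda\,\mathbb E\Delta(w,c')+4D/\gamma$. Hence

$$2\lambda\,\mathbb E\Delta(w,c')\le8\lambda\,\mathbb E\Delta(\bar\mu,w)+2D/\gamma .$$

Finally, $F_{e+1}=F-2\lambda\Delta(\cdot,c')$, so $L_{e+1}\le\operatorname{gap}(w)+2\lambda\Delta(w,c')$. Therefore $\mathbb EL_{e+1}\le\Gamma+2D/\gamma$, and (9) completes the proof. ∎

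### C.3 All Epochs

*Proof of Theorem 3.3.* First consider one run of Algorithm 1. We have $L_0\le2m\lambda_0=2/\gamma$. By Lemma 3.2 and induction, $\mathbb EL_e\le4400JD/\gamma$ for $0\le e\le K$. Two applications of Markov's inequality show that, with probability at least $\frac12$, both

$$\sum_{e=0}^KL_e\le\frac{17600J^2D}{\gamma}\qquad\text{and}\qquad L_K\le\frac{17600JD}{\gamma}<2\lambda_K .$$

The last inequality follows from the choice of $J$.

Let $v$ maximise $F_K$. Then $\lambda_K\Delta(v,c_K)=F_{K-1}(v)-\max F_K\le L_K$. Distinct elements of $V$ have $\Delta\ge2$, so $v=c_K$ on the above event. Consequently

$$f(c_K)\ge\max F_K=\max f-\sum_{e=0}^KL_e\ge\max f-\frac{17600J^2D}{\gamma}.\tag{10}$$

Now make $R_0=\lceil\log_2(2/\beta)\rceil$ independent runs, each with $\gamma=J^{-1}\sqrt{\rho/(4R_0)}$ and with $\xi/R_0$ in place of $\xi$. By Lemma 3.1 they are jointly $(\rho/2,\xi)$-private. Add independent $N(0,R_0/\rho)$ noise to the scores of their outputs, which is $\rho/2$-zCDP. Return the output with the largest noisy score.

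With probability at least $1-\beta/2$, some run satisfies (10). With probability at least $1-\beta/2$, every noise variable has magnitude at most $\sqrt{2R_0\ln(4R_0/\beta)/\rho}$. The resulting error is $O\big((J^3D\sqrt{R_0}+R_0)/\sqrt\rho\big)$, as required.

The number of calls is $O(R_0J^2M)=\tilde O(mD/\rho)$. The statement for $(\varepsilon,\delta)$-DP follows from Lemma A.2. ∎

*Remark: The output is the answer to a data-free call. When the oracle returns a hypothesis, the hypothesis from that call may therefore be released as well.*

## D. Fair Learning under Differential Privacy

### D.1 Upper Bound

Take $\rho$ and $\xi$ from Lemma A.2. Let $R=O(k\log(kn))$ be the query bound of Fact A.3, and put

$$\rho'=\frac{\rho}{2R},\qquad\eta=\frac{C_1D\log^3(2mD)\log(4Rk/\beta)}{qn\sqrt{\rho'}},$$

where $C_1$ is a sufficiently large absolute constant. Then $\eta\ge1/n$ and $\eta=\tilde O(\sqrt k\,d/(q\varepsilon n))$.

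Each selection uses privacy parameters $(\rho',\xi/R)$ and failure probability $\beta/(2R)$. The noise in step 3 has variance $3/(2\rho'q^2n^2)$. If $\eta>1$, we return a constant classifier, which meets the guarantee with $\alpha=4\eta$. Assume from now on that $\eta\le1$.

*Proof of Theorem 4.1.*

**Privacy and cost.** The set $V$ depends only on the features, and $\ln|V|\le D$ by Fact A.4.

Suppose one record enters a cell $(a,y)$. Its rate changes from $N_1/N_2$ to $(N_1+b_1)/(N_2+b_2)$, where $0\le N_1\le N_2$, $N_2\ge qn$ and $b_1,b_2\in[0,1]$. The change is

$$\frac{|b_1N_2-b_2N_1|}{N_2(N_2+b_2)}\le\frac1{qn}.$$

The same bound holds when a record leaves. Changing one attribute affects two cells, and changes the error by at most $1/n$. So the statistics in step 3 have Euclidean sensitivity at most $\sqrt3/(qn)$, and each coordinate of $u$ has sensitivity at most $2/(qn)$.

The score in step 2 therefore satisfies Assumption 2. It is affine in the labelling, so the oracle for $\mathcal H$ provides Assumption 3. Steps 2 and 3 each cost $\rho'$ per round, and the other steps are post-processing. The algorithm is thus $(\rho,\xi)$-private, and Lemma A.2 applies.

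The number of calls is $R\cdot\tilde O(mD/\rho')=\tilde O(k^3nd/\varepsilon^2)$. The final minimisation is a linear program.

**Accuracy.** By Theorem 3.3, the Gaussian tail bound and the choice of $\eta$, the following hold in all rounds with probability at least $1-\beta$:

$$\langle\bar\omega,u(h_t)\rangle\le\min_{h\in\mathcal H}\langle\bar\omega,u(h)\rangle+\frac\eta2,\qquad\|\tilde u_t-u(h_t)\|_\infty\le\frac\eta2 .$$

Work on this event. An optimal fair $Q^*$ has $u_j(Q^*)\le0$ for $j\ne0$. Hence

$$\langle\bar\omega,\tilde u_t\rangle\le\langle\bar\omega,u(Q^*)\rangle+\eta\le\bar\omega_0\,\mathrm{OPT}+\eta .$$

So $0\le\ell\le\mathrm{OPT}$ throughout. In particular, $\|z_t\|_\infty\le6$.

Step 4 ensures that $\langle\bar\omega,z_t\rangle\le-\eta$, so every answer excludes its query. Let $\mathcal K$ be the intersection of $[\zeta,2]^p$ with all returned halfspaces. The answers are valid separation answers for $\mathcal K$, and no query lies in $\mathcal K$. Since the method is deterministic, Fact A.3 shows that $\mathcal K$ contains no ball of radius $\zeta$. In particular, at least one $h_t$ was selected.

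We claim that the final linear program has value at most $\eta$. Otherwise, the minimax theorem gives a probability vector $\omega^*$ with $\langle\omega^*,z_t\rangle>\eta$ for all $t$. Every $\omega\in\omega^*+[\zeta,3\zeta]^p$ then lies in $[\zeta,2]^p$ and satisfies

$$\langle\omega,z_t\rangle>\eta-18p\zeta=\eta-1/n\ge0 .$$

This cube lies in $\mathcal K$ and contains a ball of radius $\zeta$, a contradiction.

Thus every coordinate of $\sum_t\pi_tz_t$ is at most $\eta$. Substituting the definition of $z_t$, and using $\ell\le\mathrm{OPT}$ and the noise bound, gives

$$\operatorname{err}(Q)\le\mathrm{OPT}+4\eta,\qquad\operatorname{viol}(Q)\le\nu+4\eta.\qquad∎$$

### D.2 Lower Bound

The proof is an Assouad-type argument. We hide $d$ bits in the attributes, so that a classifier must recover them to be both accurate and fair.

*Proof of Theorem 4.2.* The class shatters $2d+2$ points and has fewer than $2^{2d+3}$ members, which gives its VC dimension.

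Put $N=n/4$ and $s=2\lfloor1/(24\varepsilon)\rfloor$. Then $1/(24\varepsilon)\le s\le1/(12\varepsilon)$ and $ds\le N/4$. Name the features $(j,0),(j,1)$ for $j\le d$, together with $\oplus$ and $\ominus$. For $b\in\{0,1\}^d$, let $S_b$ have the following counts.

| Feature | Negatives in group 0 | Negatives in group 1 | Positives in each group |
|---|---|---|---|
| $(j,b_j)$ | $0$ | $s$ | $s/2$ |
| $(j,1-b_j)$ | $s$ | $0$ | $s/2$ |
| $\oplus$ | $ds$ | $0$ | $N-ds$ |
| $\ominus$ | $N-2ds$ | $N-ds$ | $0$ |

Every cell has size $N$. The features and labels do not depend on $b$, and flipping $b_j$ changes $2s$ attributes.

For a blind $h$, let $g=\mathbb 1\{h=1\}$ and define

$$z=1-g(\oplus)+g(\ominus)\ge0,\qquad\phi_j(h)=g(j,1)-g(j,0),\qquad C_b(h)=\frac1d\sum_j(2b_j-1)\phi_j(h).$$

Write $X(h)=\operatorname{err}(h)-3ds/n$ and $G(h)=r_{0,-1}(h)-r_{1,-1}(h)$. Counting gives

$$X(h)=\frac{2N-3ds}{4N}\,z\ge\frac{5z}{16},\qquad G(h)=\frac{ds}{N}\big(1-z-C_b(h)\big).$$

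Every blind classifier has equal true positive rates in the two groups. The one with $z=0$ and $C_b=1$ is therefore exactly fair, and $\mathrm{OPT}\le3ds/n$. The two formulas also imply

$$4X(h)+G(h)\ge\frac{ds}{N}\big(1-C_b(h)\big).\tag{11}$$

For the two classifiers that read the attribute, set $\phi_j=0$. They have error $\frac12$, so $X\ge\frac5{16}$, and they have $G\ge-1$. Since $ds/N\le\frac14$, they too satisfy (11). By linearity, (11) holds for every $Q$.

Let $b$ be uniform, and let $Q$ be the output on $S_b$. The output laws on neighbours are within total variation distance $e^\varepsilon-1+\delta\le3\varepsilon$. Flipping $b_j$ thus moves the output law by at most $6s\varepsilon\le\frac12$. Since $|\phi_j|\le1$,

$$\mathbb E\big[(2b_j-1)\phi_j(Q)\big]=\tfrac12\big(\mathbb E[\phi_j(Q)\mid b_j=1]-\mathbb E[\phi_j(Q)\mid b_j=0]\big)\le\tfrac12 .$$

So $\mathbb EC_b(Q)\le\frac12$, and (11) gives

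$$5\,\mathbb E\max\{\operatorname{err}(Q)-\mathrm{OPT},\operatorname{viol}(Q)\}\ge\frac{ds}{2N}\ge\frac{d}{12\,\varepsilon n}.$$

Some fixed $b$ attains at least this average. ∎

### D.3 Learning without Fairness Constraints

*Proof of Corollary 4.3.* Let $P$ be a public list of $m$ points, and let $V$ be the set of its labellings by $\mathcal H$. Take $D=\max\{1,d\ln(m+1)\}$ and

$$f_S(v)=-\min\{\text{number of mistakes of }h\text{ on }S:\ h\in\mathcal H,\ h|_P=v\}.$$

Replacing one example changes $f_S$ by at most 1. To maximise $f_S(v)+\langle\theta,v\rangle$, call the oracle with weights $y_i/2$ on the sample and $\theta$ on $P$. The choice $\theta=(n+1)v$ forces $h|_P=v$, and so evaluates $f_S(v)$. A call on $P$ alone is data-free.

Assumptions 1–3 therefore hold. Theorem 3.3 and the remark in section C.3 give a private $\hat h\in\mathcal H$. With high probability, it agrees on $P$ with some $h'\in\mathcal H$ whose excess empirical error is $\tilde O(d/(\varepsilon n))$.

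1. Let $P$ be the features of $S$. Then $\hat h$ and $h'$ have the same empirical error.
2. Let $P$ be the separator set. Then $\hat h=h'$.
3. Let $P$ be the public sample. By Fact A.4, $\hat h$ and $h'$ disagree with probability at most $\alpha/4$, and all empirical errors on $S$ are accurate to $\alpha/4$. For the stated sample size, the excess empirical error of $h'$ is at most $\alpha/4$. So the excess population error of $\hat h$ is at most $\alpha$. Giving each of the three events failure probability $\beta/3$ completes the proof. ∎
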